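# Common Valuations Do Not Detect All Failures of EF1 Fair Division of Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The vertices of a connected graph are to be divided among $n$ agents, each of whom must receive a connected share. The *cutsets* of Chen and Zwicker show that some graphs admit no such division that is EF1 (envy-free up to one item). They do so by supplying one bad valuation that all agents have in common. We show that no obstruction of this kind, however general, can account for all failures of EF1. For every $N\ge 2700$ we construct a graph with $N$ vertices and maximum degree five that guarantees connected EF1 allocations, even in the stronger "outer" sense, for any number of agents with a common monotone valuation. Yet for every $n$ with $500\le n\le N-2200$, there are $n$ agents with additive valuations for whom the graph has no connected EF1 allocation. The EF1 *spectrum* of a graph can therefore change in all but a bounded number of its first $N$ positions when agents are allowed to disagree. This answers a question of Bilò et al., who knew of no graph and number of agents for which the guarantee depends on whether valuations are common.

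## 1 Introduction

An interval of cake can always be cut into connected pieces so that no agent envies another [11]. Indivisible goods call for a weaker goal, and the usual one is *envy-freeness up to one good*, or EF1 [5, 9]. In fair division of graphs [4], the goods are vertices and each share must induce a connected subgraph. The stronger notion $\mathrm{EF1}_{\rm outer}$ asks that the good removed to eliminate envy leave the envied share connected. Graphs with a Hamiltonian path, called *traceable*, behave as the interval does.

**Proposition 1** ([2, 7]). *A traceable graph has a connected $\mathrm{EF1}_{\rm outer}$ allocation for any number of agents with monotone valuations.*

In the other direction, Chen and Zwicker [6] prove that a graph containing a *cutset* fails to guarantee EF1 for a range of values of $n$. Their bad valuations are common and monotone (CM), and in many cases common and additive (CA). They also exhibit a cutset-free graph, the JCS graph, that fails for CA valuations, and they suggest that a broader notion of cutset might reach the non-traceable graphs that the present one misses.

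Any such extension of their theorem would still produce a common valuation. Its reach therefore depends on the following question, raised by Bilò et al. [2] after their characterization for two agents.

**Question 1.** *If a graph guarantees connected EF1 allocations for $n$ agents with a common valuation, does it do so for $n$ agents with different valuations?*

**Our contributions.** The answer is no, even when the common-valuation guarantee holds for every $n$ at once.

**Theorem 1** (Main Theorem). *For every $N\ge2700$ there is a connected graph $G_N$ with $N$ vertices and maximum degree five such that:*

1. *$G_N$ guarantees connected $\mathrm{EF1}_{\rm outer}$ allocations for any number of agents with CM valuations;*
2. *for each $n$ with $500\le n\le N-2200$, there are additive valuations for $n$ agents under which $G_N$ has no connected EF1 allocation.*

Thus $G_N$ escapes every generalization of cutsets for which the main theorem of [6] remains true, although it fails EF1 for nearly all $n\le N$. The range in part 2 is best possible up to the two constants, which we have not optimized.

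**Related work.** The closest result is that of Bousquet, Connor, Totschnig and Zeitoun [3]. They show that *double suns*, which are not traceable, guarantee $\mathrm{EF1}_{\rm outer}$ for any number of agents with CM valuations. That theorem separates the CM guarantee from traceability, whereas Theorem 1 separates it from the guarantee for different valuations. We borrow their four-vertex gadget and their idea of ordering the vertices so that only one interval is disconnected. Our Theorem 2 includes the existence of their allocations as a special case.

Lemma 1 below is a form of the known argument for common valuations on a path [2], and the rotations we use are Pósa's [10]. The pentagons of Section 4 were suggested by the inner cycle of the JCS graph. Further positive and negative results for classes of graphs appear in [1, 8].

**Paper outline.** Section 2 gives definitions and three lemmas about paths. Section 3 proves the CM guarantee for a general family of graphs. Section 4 constructs $G_N$ within that family and defeats it with additive valuations. Section 5 draws the consequences for cutsets and spectra.

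## 2 Preliminaries: EF1 Divisions of Graphs

A *piece* of $G=(V,E)$ is a vertex set that is empty or induces a connected subgraph. A *valuation* $v$ assigns a non-negative value to each piece, with $v(\emptyset)=0$. It is *monotone* if $X\subseteq Y$ implies $v(X)\le v(Y)$. It is *additive* if $v(X)=\sum_{x\in X}v(x)$, a formula that we then apply to all vertex sets. A *connected allocation* partitions $V$ into pieces $A_1,\dots,A_n$, the agents' *shares*.

**Definition 1.** An allocation is *EF1* if for all $i,j$ with $A_j\neq\emptyset$ there is an $x\in A_j$ with $v_i(A_i)\ge v_i(A_j\setminus\{x\})$. It is $\mathrm{EF1}_{\rm outer}$ if $x$ can always be chosen so that $A_j\setminus\{x\}$ is a piece.

Through the end of Section 3, all agents have one monotone valuation $v$. We may assume that *distinct pieces have distinct values*. To arrange this, number the vertices $1,\dots,|V|$ and add $\varepsilon\sum_{x\in X}2^x$ to $v(X)$. For small $\varepsilon>0$ this preserves all strict inequalities, so an allocation that is $\mathrm{EF1}_{\rm outer}$ after the change was so before.

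**Definition 2.** Let $t>0$. A piece $X$ is *$t$-tight* if $v(X)\ge t$ and, for some $x\in X$, the set $X\setminus\{x\}$ is a piece of value at most $t$.

A partition of $V$ into $n$ pieces that are $t$-tight for the same $t$ is an $\mathrm{EF1}_{\rm outer}$ allocation. Every piece of value exactly $t$ is $t$-tight, since every connected graph has a vertex that is not a cut vertex.

Let $\sigma$ be a sequence of distinct vertices whose intervals are valued monotonically, such as a path. Write $\beta_t(\sigma)$ for the largest number of disjoint intervals of value at least $t$. For $1\le k\le|\sigma|$, let $\lambda_k(\sigma)$ be the largest $t$ with $\beta_t(\sigma)\ge k$. Equivalently, $\lambda_k(\sigma)$ is the largest possible minimum value in a partition of $\sigma$ into $k$ intervals.

To *scan* a path, start at one end and cut off an interval whenever its value reaches $t$. This greedy procedure yields $\beta_t(\sigma)$ intervals, all $t$-tight, and a remainder of value below $t$.

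Call a partition of $\sigma$ into intervals $X_1,\dots,X_k$ *centered at $X_s$* if every other $X_i$ is worth more than $v(X_s)$, but is worth at most $v(X_s)$ once its vertex nearest to $X_s$ is deleted. On a path, all parts of such a partition are $v(X_s)$-tight.

**Lemma 1.** *If only one interval of $\sigma$ has value $\lambda_k(\sigma)$, then $\sigma$ has a centered partition into $k$ intervals. In every centered partition into $k$ intervals, $v(X_s)=\lambda_k(\sigma)$.*

*Proof.* Let $t=\lambda_k(\sigma)$, take a partition with minimum value $t$, and let $X_s$ attain the minimum. While some other $X_i$ remains worth more than $t$ without its vertex nearest to $X_s$, pass that vertex to the adjacent interval. No vertex is ever passed to $X_s$, since all values would then exceed $t$. Vertices move only toward $X_s$, so the process stops, and it stops at a centered partition.

Now take any centered partition, and suppose that $Z_1,\dots,Z_k$ is a partition into intervals all worth more than $v(X_s)$. By induction, $Z_i$ ends no earlier than $X_i$ for $i<s$, and starts no later than $X_i$ for $i>s$. Hence $Z_s\subseteq X_s$, a contradiction. ∎

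A path is *$t$-closed* if one of its end vertices has value at least $t$, or if it has two vertices and value at least $t$. Scanning such a path in a suitable direction leaves no remainder.

**Lemma 2.** *Suppose that $V$ is partitioned into $t$-closed paths $P_1,\dots,P_r$, and that $\sum_i\beta_t(P_i)\le n\le|V|$. Then a connected $\mathrm{EF1}_{\rm outer}$ allocation for $n$ agents exists.*

*Proof.* The sum $\sum_i\beta_s(P_i)$ equals $|V|$ for small $s>0$. As $s$ grows it falls in steps of one, because no two pieces have the same value. So it equals $n$ for some $s\le t$. Every $P_i$ is $s$-closed, and scanning gives a partition of $V$ into $n$ pieces that are $s$-tight. ∎

A *rotation* turns a Hamiltonian path $(Q,u_1,\dots,u_m)$ into $(Q,u_m,\dots,u_1)$, provided that the last vertex of the subpath $Q$ is adjacent to $u_m$. We identify a path with its reversal, so either end may be rotated.

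**Lemma 3.** *Let $P,P'$ be Hamiltonian paths of a graph $L$ that are joined by a sequence of rotations. If $\beta_t(P)<k\le\beta_t(P')$, then $L$ can be partitioned into $k$ pieces that are $t$-tight.*

*Proof.* Some two consecutive paths in the sequence satisfy the same inequalities. So assume that $P=(Q,u_1,\dots,u_m)$ and $P'=(Q,u_m,\dots,u_1)$.

Scan $Q$ from its start, obtaining $k-h$ intervals and a remainder $Q_0$. Here $h\ge1$, since $\beta_t(P)<k$. If $Q_0$ were empty, we would have $\beta_t(P)=\beta_t(P')$. So $Q_0$ contains the last vertex of $Q$, and for $0\le i<j\le m+1$ the set
$$S(i,j)=Q_0\cup\{u_1,\dots,u_i\}\cup\{u_j,\dots,u_m\}$$
is a piece. Call $(i,j)$ *good* if $v(S(i,j))\ge t$ and $(u_{i+1},\dots,u_{j-1})$ contains $h-1$ disjoint intervals of value at least $t$. Scanning $P'$ shows that some $(0,j)$ is good. No $(i,m+1)$ is good, because $\beta_t(P)<k$.

Choose a good pair with $j$ maximal and, subject to that, $i$ maximal. Since $(i,j+1)$ is not good, the piece $S(i,j)\setminus\{u_j\}$ has value below $t$. Thus $S(i,j)$ is $t$-tight. Now scan $(u_{j-1},\dots,u_{i+1})$, stopping after $h-1$ cuts. Nothing is left over, as otherwise $(i+1,j)$ would be good. This gives $(k-h)+1+(h-1)=k$ tight pieces. ∎

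## 3 Squares and a Guarantee for Common Valuations

A *square* is a 4-cycle in which two opposite vertices are called *connectors* and the other two are called *tips*. Each of its four edges joins a tip to a connector and is called a *ray*.

**Definition 3.** Let $p,q$ be vertices of a graph $L$, possibly equal. Form $L[p,q]$ by adding a square $A$ with connectors $a_1,a_2$ and tips $a_1',a_2'$, and a square $B$ with connectors $b_1,b_2$ and tips $b_1',b_2'$. Join each $a_i$ to $p$, each $b_j$ to $q$, and each $a_i$ to each $b_j$.

**Example 1.** A double sun [3] consists of a clique with three squares attached along disjoint pairs of connectors. Delete two of the squares to get $L$. This graph has a Hamiltonian path starting at a clique vertex $p$, and $L[p,p]$ is a spanning subgraph of the double sun.

A Hamiltonian path cannot pass through a square, but it nearly can. The order connector, tip, tip, connector has just one disconnected interval. We will traverse one square along a path, cross the other in this order, and then enter $L$. The valuation dictates which square is crossed, and hence whether we enter $L$ at $p$ or at $q$.

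**Theorem 2.** *Suppose that $L$ has a Hamiltonian path starting at $p$ and a Hamiltonian path starting at $q$ that are equal or joined by a sequence of rotations. Then $L[p,q]$ guarantees connected $\mathrm{EF1}_{\rm outer}$ allocations for any number of agents with CM valuations.*

*Proof.* We may assume $n\le|V|$, since otherwise singletons and empty shares suffice. Let $L_A$ and $L_B$ be the given paths, starting at $p$ and $q$ respectively. For a square $C$, define:

- $\mu_C$, the value of its more valuable tip;
- $\pi_C$, the value of its least valuable ray;
- $\alpha_C$, a Hamiltonian path of $C$ that starts at the more valuable tip, and so ends at a connector.

Name the squares $C,D$ so that $\max(\mu_C,\pi_C)<\max(\mu_D,\pi_D)$. For $t\le\max(\mu_D,\pi_D)$, either $\alpha_D$ is $t$-closed or its two halves are $t$-closed rays.

Let $C$ have connectors $c,d$ and tips $e,f$, with $v(e)=\mu_C$. Consider the two orderings of $V$
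$$\sigma_c=(\alpha_D,\,c,e,f,d,\,L_C),\qquad \sigma_d=(\alpha_D,\,d,e,f,c,\,L_C).$$
Every interval of either ordering is a piece, except $\{e,f\}$. Give that interval the value $\mu_C$, which preserves monotonicity.

**Claim 2.1.** *If $\lambda_n(\sigma_c)$ and $\lambda_n(\sigma_d)$ are both greater than $\mu_C$ and at least $\pi_C$, then the desired allocation exists.*

*Proof of Claim 2.1.* By symmetry, assume that the least valuable ray of $C$ contains $d$. Lemma 1 gives each ordering a centered partition into $n$ intervals, none of which is $\{e,f\}$. Every part is tight at the value of the center, except possibly a part that becomes $\{e,f\}$ when its vertex nearest to the center is deleted. Such a part is $\{d,e,f\}$ or $\{c,e,f\}$. The first is tight anyway, since deleting a tip leaves a ray of value $\pi_C$.

Suppose that neither partition is $\mathrm{EF1}_{\rm outer}$. Then $\{c,e,f\}$ is a part of both, and in both $c$ is its vertex nearest to the center. So the center lies in $\alpha_D$ for $\sigma_c$, and in $L_C$ for $\sigma_d$. Remove the part $\{c,e,f\}$ from both partitions. What remains are two centered partitions of the same path $(\alpha_D,d,L_C)$ into $n-1$ intervals. By Lemma 1 their centers have equal values. But the centers are distinct pieces, a contradiction. ⋄

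*Case 1: $\mu_C>\pi_C$.* Partition $V$ into $\mu_C$-closed paths by taking $(e,c,f,d,L_C)$ together with either $\alpha_D$ or its two halves. By Lemma 2, we may assume that these paths contain $n+1$ disjoint intervals of value at least $\mu_C$.

Discard the interval containing $e$, if there is one. At least $n$ intervals remain, each worth more than $\mu_C$. They become intervals of $\sigma_c$ once we add $e$ to the one, if any, that contains both $c$ and $f$. Thus $\lambda_n(\sigma_c)>\mu_C$. Exchanging $c$ and $d$ gives $\lambda_n(\sigma_d)>\mu_C$, and Claim 2.1 applies.

*Case 2: $\mu_C<\pi_C$.* Write $\pi=\pi_C$. Every ray of $C$ is $\pi$-tight. The path $\alpha_D$ also splits into $\pi$-tight intervals. If $\mu_D>\pi$, scanning gives $j=\beta_\pi(\alpha_D)$ of them. If $\mu_D<\pi$, then $\pi_D>\pi$, and we take its $j=2$ halves.

Put $k=n-j-2$. If $\beta_\pi(L_C)\ge k$, then each of $\sigma_c,\sigma_d$ contains $j+2+k=n$ disjoint intervals of value at least $\pi$, and Claim 2.1 applies. So assume
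$$\beta_\pi(L_C)<k. \tag{1}$$

*Case 2(i): $\mu_D>\pi$.* If $\beta_\pi(L_D)\ge k$, then (1) and Lemma 3 partition $L$ into $k$ pieces that are $\pi$-tight. Add the $j$ intervals of $\alpha_D$ and two disjoint rays of $C$ to finish.

Otherwise, partition $V$ into two rays of $C$ and the path $(\alpha_D,L_D)$. All three are $\pi$-closed. Each ray has $\beta_\pi=1$. At most one interval in a disjoint family meets both $\alpha_D$ and $L_D$, so the long path has $\beta_\pi\le j+1+(k-1)$. The sum is at most $n$, and Lemma 2 applies.

*Case 2(ii): $\mu_D<\pi$.* Now $k=n-4$. Let $F$ be the square with the most valuable tip, and let $\mu=\mu_F<\pi$. All rays of both squares are $t$-tight for every $t\in[\mu,\pi]$.

Suppose that $\beta_\mu(L_F)\ge k$. If $\lambda_k(L_F)\le\pi$, use Lemma 1 with $t=\lambda_k(L_F)$. If $\lambda_k(L_F)>\pi$, use (1) and Lemma 3 with $t=\pi$. Either way, $L$ splits into $k$ pieces that are $t$-tight for some $t\in[\mu,\pi]$. Four disjoint rays complete the allocation.

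Suppose instead that $\beta_\mu(L_F)<k$. Partition $V$ into the path $(\alpha_F,L_F)$ and two rays of the other square. All three are $\mu$-closed, and each ray has $\beta_\mu=1$. An interval of value at least $\mu$ that meets $F$ contains the more valuable tip or a connector, so at most three disjoint ones exist. The sum in Lemma 2 is therefore at most $2+3+(k-1)=n$, and that lemma applies. ∎

## 4 A Counterexample for Additive Valuations

The proof above first chooses between $p$ and $q$ and then divides $L$. With different valuations, that choice can be made to undo itself. We build $L$ so that its division uses up $p$ or $q$. Using up $p$ will draw away the agents who could have taken $A$, while leaving behind those who compete for $B$. Then $A$ can only be allocated through $p$, which is no longer available. The same happens at $q$.

### 4.1 The graph

Let $L$ consist of the following:

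- a path from $p$ to $q$, whose $N-101$ interior vertices form the *reservoir*;
- two *pentagons*, namely the cycles $x_1x_2x_3x_4x_5$ and $w_1w_2w_3w_4w_5$;
- a path $y_1,\dots,y_{80}$, called the *chain*, and one more vertex $z$;
- the edges $px_3$, $qw_3$, $x_1y_1$, $w_1y_{80}$, and edges from $z$ to $x_4,w_4,y_1,y_{80}$.

Set $G_N=L[p,q]$. It has $N$ vertices and maximum degree five. Reflecting Figure 1 from left to right gives an automorphism, which we call the *mirror*.

```
    A ================================= B
    ||                                 ||
    p ----------- reservoir ----------- q
    |                                   |
    x3 -- x4 -------- z -------- w4 -- w3
    |     |          / \          |     |
    x2    x5        /   \        w5    w2
     \   /         /     \         \   /
      x1 ------- y1 . . . y80 ------ w1
```
*Figure 1: The graph $G_N$. Double lines stand for all edges to the connectors of a square.*

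**Lemma 4.** *The triple $L,p,q$ satisfies the hypothesis of Theorem 2.*

*Proof.* Let $R$ be the path from $q$ to $p$ through the reservoir. Put $X=(x_3,x_2,x_1,x_5,x_4)$, $W=(w_3,w_2,w_1,w_5,w_4)$ and $Y=(y_1,\dots,y_{80})$, and let a bar denote reversal. Each Hamiltonian path below arises from the previous one by the rotation that adds the stated edge.

| Name | Path | Edge added |
|---|---|---|
| $H_0$ | $R,X,z,Y,w_1,w_5,w_4,w_3,w_2$ | |
| $H_1$ | $w_2,w_3,R,X,z,Y,w_1,w_5,w_4$ | $qw_3$ |
| $H_2$ | $\bar W,R,X,z,Y$ | $w_2w_1$ |
| $H_3$ | $\bar W,R,X,z,\bar Y$ | $y_{80}z$ |
| $H_4$ | $\bar X,\bar R,W,z,\bar Y$ | $w_4z$ |

The path $H_4$ is the mirror image of $H_2$. Two more rotations therefore lead to the mirror image of $H_0$. The path $H_0$ starts at $q$, and its mirror image starts at $p$. ∎

### 4.2 The valuations

Fix $n$ with $500\le n\le N-2200$. In the reservoir, designate $n-498$ consecutive vertices as *prizes* and $2501$ other vertices as *tokens*. There is room, since $n+2003\le N-101$.

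Divide $y_2,\dots,y_{79}$ into thirteen consecutive *blocks* of six vertices each:
$$T_0,\ M_1^-,M_1^+,\ T_1,\ M_2^-,M_2^+,\ T_2,\ M_3^-,M_3^+,\ T_3,\ M_4^-,M_4^+,\ T_4 .$$
Write $M_j=M_j^-\cup M_j^+$. The following 36 sets are the *watch sets*.

| Type | Sets | Number |
|---|---|---|
| (a) | a tip and a connector of $A$, together with a tip and a connector of $B$ | 16 |
| (b) | $\{p,x_3,a_i\}$ and $\{q,w_3,b_i\}$, for $i=1,2$ | 4 |
| (c) | $z$ together with any two of its four neighbors | 6 |
| (d) | $\{x_2,x_3,x_4,x_5\}$ and its mirror image | 2 |
| (e) | $\{x_2,x_1,y_1,y_2\}$, $\{x_5,x_1,y_1,y_2\}$ and their mirror images | 4 |
| (f) | the last vertex of $T_{j-1}$, both ends of $M_j$, and the first vertex of $T_j$, for $1\le j\le4$ | 4 |

Every agent values each token at $100$. The other nonzero values are as follows.

- Each watch set has two *watchers*. They value each of its vertices at $301$ if the set has three vertices, and at $201$ if it has four.
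- There are eight *switch agents* $I_1,\dots,I_4,J_1,\dots,J_4$. Each has two blocks, whose vertices she values at $83$, and a *triple*, whose vertices she values at $301$. Agent $I_j$ has blocks $M_j^-,T_j$ and triple $\{a_1',a_2',a_i\}$. Agent $J_j$ has blocks $T_{j-1},M_j^+$ and triple $\{b_1',b_2',b_i\}$. Here $i=1$ for $j\in\{1,4\}$, and $i=2$ for $j\in\{2,3\}$.
- The remaining $n-80$ agents are *fillers*, who value each prize at $10^6$.

Outside the reservoir, the mirror preserves this profile and exchanges $I_j$ with $J_{5-j}$.

**Theorem 3.** *Under these additive valuations, $G_N$ has no connected EF1 allocation.*

*Proof.* Suppose that it has one. The reservoir serves only to establish the first claim.

**Claim 3.1.** *Every agent values her share at $500$ or more. No share contains more than six tokens, and no share contains a watch set.*

*Proof of Claim 3.1.* At least $(n-80)-(n-498)=418$ fillers have no prize. Since they do not envy by more than one good, no share contains two prizes. Hence all prizes but the first and last are singleton shares, and the $2501$ tokens lie in the other $500$ shares. Some share has at least six tokens. It is worth at least $500$ to everyone after any one good is removed, which proves the first statement.

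As $6\cdot418>2501$, some filler without a prize has at most five tokens. She would envy a share with seven tokens by more than one good.

Finally, suppose that a share contains a watch set. One of its two watchers does not hold that share, so her own is worth at most $600$ to her. She values the share in question at $602$ or more after any one good is removed, contradicting EF1. ⋄

Call a set *poor* if every agent values it below $500$. No share is poor. A set that avoids the reservoir is worth $500$ to a watcher only if it omits at most one vertex of her watch set. A subset of the chain is worth $500$ to a switch agent only if it meets both of her blocks, because $6\cdot83=498$. Single vertices outside the reservoir are poor.

Say that the left end of the chain is *loose* if the share containing $y_2$ also contains $y_1$ and at least one of $x_1,z$. Define looseness of the right end by the mirror.

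**Claim 3.2.** *If the left end is loose, then $p$ and $x_3$ lie in one share, and $z$ lies in a share with $y_1$ or $x_4$. Moreover, the share $S$ containing $y_2$ has no vertex outside the chain other than $x_1$ or $z$.*

*Proof of Claim 3.2.* Suppose first that $x_1\in S$. By the watch sets (e), $x_2,x_5\notin S$. Since singletons are poor, the share of $x_2$ contains $x_3$, and the share of $x_5$ contains $x_4$. These two shares differ, by (d). The sets $\{x_2,x_3\}$ and $\{x_4,x_5\}$ are poor, so the first share contains $p$ and the second contains $z$. By (f), $S$ does not contain the whole chain. It therefore consists of $x_1$ and an initial segment of the chain.

Suppose now that $x_1\notin S$. Then $z,y_1\in S$. By (c), $S$ contains no other neighbor of $z$, so it consists of $z$ and an initial segment of the chain. If $p$ and $x_3$ were in different shares, the left pentagon would be a union of shares. Each of these would need three of $x_2,x_3,x_4,x_5$ to avoid being poor. There could be only one such share, and it would contain the watch set (d). ⋄

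The two ends cannot both be loose, since Claim 3.2 and its mirror image would put $z$ in a share with two of its neighbors, contrary to (c). By symmetry, assume that **the right end is not loose**.

**Claim 3.3.** *For $1\le j\le4$, the share $S_j$ containing the last vertex of $T_j$ is an interval of the chain that begins in $M_j^-$. Either $I_j$ holds $S_j$, or a watcher holds it and $S_j\supseteq M_j\cup T_j$.*

*Proof of Claim 3.3.* We use downward induction on $j$. Consider the longest interval of the chain that lies in $S_j$ and contains the last vertex of $T_j$. For $j<4$ it ends in $T_j\cup M_{j+1}^-$, because $S_{j+1}$ begins in $M_{j+1}^-$. It does not reach back to $T_{j-1}$, by (f). No edge joins this interval to another vertex of $S_j$; for $j=4$ this uses that the right end is not loose. So the interval is all of $S_j$.

If $S_j$ missed $M_j^-$, it would omit at least two vertices of every watch set and meet at most one block of every switch agent. It would then be poor. So it begins in $M_j^-$.

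The only switch agent both of whose blocks meet $S_j$ is $I_j$. The only watch set of which $S_j$ can omit just one vertex is the $j$th set of type (f), and in that event $S_j$ contains all of $M_j$. ⋄

It follows that the left end is loose. Otherwise the share of $y_2$ would lie in $\{y_1\}\cup T_0\cup M_1^-$, which is poor. By Claim 3.2, **$p$ and $x_3$ lie in one share**.

**Claim 3.4.** *No share is contained in $A$, and no share contains both tips of $B$.*

*Proof of Claim 3.4.* Only the agents $I_j$ can value a subset of $A$ at $500$ or more, and they value all of $A$ at $903$. By Claim 3.3, either $I_j$ holds $S_j$, or $S_j$ contains all twelve vertices of her blocks. In the latter case EF1 forces her share to be worth at least $11\cdot83=913$. In neither case is her share contained in $A$.

Next, no $J_j$ holds a vertex of her own blocks. Apart from $T_0$, these blocks are covered by $S_1,\dots,S_4$, which other agents hold. A share that meets $T_0$ is either the share of $y_2$ or an interval between that share and $S_1$. By Claim 3.2 it avoids the reservoir and $B$, and it also avoids $M_1^+\subseteq S_1$. It is thus worth at most $498$ to $J_1$, who cannot hold it.

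A share containing both tips of $B$ contains a connector of $B$, and hence the triple of two of the agents $J_j$. One of these two does not hold the share. Her own share is valuable to her only through its tokens, so it is worth at most $600$. She values the other at $602$ or more after any one good is removed, contradicting EF1. ⋄

The tips of $B$ are not singleton shares, and they lie in different shares. So **each connector of $B$ lies in a share with a tip of $B$**.

Now consider the share containing $a_1'$. It is not contained in $A$, so it contains a connector $a_i$ together with $p$ or a connector of $B$. If it contains $p$, then it contains $x_3$, and hence a watch set of type (b). If it contains a connector of $B$, then it contains a tip of $B$, and hence a watch set of type (a). Both possibilities contradict Claim 3.1. ∎

*Proof of Theorem 1.* Part 1 follows from Theorem 2 and Lemma 4. Part 2 is Theorem 3. ∎

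## 5 EF1 Spectra and the Reach of Cutsets

Following [6], the *spectrum* of a graph for a class of valuations has *yes* in position $n$ if connected $\mathrm{EF1}_{\rm outer}$ allocations are guaranteed for $n$ agents, and *no* if even connected EF1 allocations can fail to exist. The spectra computed in [6] are the same for all classes considered there. Two known results limit how much the class can matter.

**Proposition 2** ([2]; [6, Observation 2]). *For two agents, a connected graph guarantees connected $\mathrm{EF1}_{\rm outer}$ allocations under CA valuations if and only if it does so under arbitrary monotone valuations. Every connected graph with $N$ vertices guarantees them for $n\ge N-1$ agents with arbitrary monotone valuations.*

So the spectra for CM and for additive valuations can pass from *yes* to *no* only in positions $3,\dots,N-2$. For $G_N$ they do so in all but a bounded number of these positions.

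**Corollary 1.** *Let $\mathcal P$ be any graph property such that every connected graph with $\mathcal P$ fails to guarantee connected $\mathrm{EF1}_{\rm outer}$ allocations for some number of agents with CM valuations. For every $N\ge2700$, the graph $G_N$ lacks $\mathcal P$, although it is not traceable and its additive spectrum has no in positions $500,\dots,N-2200$.*

*Proof.* Part 1 of Theorem 1 shows that $G_N$ lacks $\mathcal P$. Part 2 gives the spectrum and, with Proposition 1, shows that $G_N$ is not traceable. ∎

Theorem 1 of [6] states that a cutset of valence $\tau$ and gap $r\ge2$ blocks connected EF1 allocations for suitable CM valuations whenever $\tau<n<\tau+r$. Containing a cutset is therefore one such property $\mathcal P$. So is containing any broader obstruction that has a common valuation as its witness.

The example also limits the positive results of [6]. Theorem 5 there gives the guarantee for $|V|-2$ agents with monotone valuations whenever no two degree-one vertices have the same neighbor. It cannot be extended to $|V|-2200$ agents, even for cutset-free graphs of minimum degree two, and even if the graph is assumed to have an all-*yes* CM spectrum.

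## 6 Conclusion

A characterization of the graphs that guarantee connected EF1 allocations for arbitrary additive or monotone valuations must include obstructions that depend on disagreement among the agents. Question 1 of [6] asks which non-traceable graphs, if any, offer a universal guarantee, and whether CA valuations change the answer. Theorem 1 shows that the family of such graphs does change, though it does not decide whether the family for arbitrary monotone valuations is empty.

Two further problems remain. The least number of agents for which common and different valuations can be separated lies between $3$ and $500$, and it would be interesting to know whether three suffice. It would also be interesting to know whether, for every $k$, some graph with an all-*yes* CM spectrum fails envy-freeness up to $k$ goods for additive valuations.
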